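# A Factor-Strength Threshold for Data Synchronization at High Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronized prices are routinely fed to procedures designed for simultaneous observations. We ask when some synchronization makes all such procedures valid at once, in the sense that its output is close in total variation to a synchronous sample. We study $N$ Brownian log-prices with a constant unknown covariance matrix, whose eigenvalues are bounded below and whose diagonal is bounded above. Each price is observed without noise at its own independent Poisson times of rate $n$, and $N$ is at most polynomial in $n$.

Suppose that there is a fixed number of factors of strength $N^\alpha$, with spread-out loadings and uncorrelated idiosyncratic terms. If $nN^{2\alpha-1}\ge\log^6n$, an explicit algorithm produces of order $n/\log^7n$ valid synchronous returns. If $nN^{2\alpha-1}$ is polynomially small, the largest number that any method can produce falls to $n^{4/5}$. Without factor structure, the threshold is at $N\approx n$, and polynomially beyond it the number is $\max\{1,(n^4/N)^{1/5}\}$. All these rates are sharp up to logarithmic factors.

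**Key words:** asynchronous trading; weak factors; Le Cam deficiency; phase transition.

## 1. Introduction

Different assets trade at different times, while much of the theory for large high-frequency panels assumes a common clock. In practice the gap is closed by preprocessing. Prices are placed on a common grid, and eigenvalues, betas and portfolio weights are computed as if the grid prices had been observed. Whether the resulting tests and confidence intervals are still correct must then be checked one procedure at a time.

Earlier methods either subsample or impute. Previous-tick and refresh-time sampling belong to the first group (Zhang 2011, Barndorff-Nielsen et al. 2011), and Dai et al. (2019) use the latter in large factor models. State-space methods belong to the second (Shephard and Xiu 2017). Kong, Liu and Wu (2025) impute by minimizing a nuclear norm subject to the observed returns. They argue that a factor structure avoids the loss of data caused by subsampling, even for weak factors of strength $N^\alpha$ with $\alpha<1$. They also apply inference designed for synchronous data to their output.

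This raises a question that error bounds for an imputed matrix do not settle. Can a factor structure deliver data that may be treated as synchronous for every purpose, at nearly the full trading frequency? If so, how strong must the factors be?

In this paper, we answer this question for constant covariance, independent Poisson trading at rate $n$, and $N$ at most polynomial in $n$. Let $m^*$ be the largest number of return vectors that can be computed from the trades, without knowing the covariance, so that their law is close in total variation to that of synchronous returns. Under the assumptions of Section 2.3, and up to logarithmic factors, we prove the following. Here $\gamma>0$ is any fixed number.

| Covariance class | Regime | $m^*$ |
|---|---|---|
| Fixed number of factors of strength $N^\alpha$ | $nN^{2\alpha-1}\ge\log^6n$ | $n$ |
| Fixed number of factors of strength $N^\alpha$ | $nN^{2\alpha-1}\le n^{-\gamma}$ | $n^{4/5}$ |
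| No factor structure | $N\le cn/\log^4n$ | $n$ |
| No factor structure | $N\ge n^{1+\gamma}$ | $\max\{1,(n^4/N)^{1/5}\}$ |

Factors with $\alpha\ge1/2$ therefore make synchronization almost free in every polynomial dimension. A single factor below the threshold costs a power of $n$, whatever method is used. The threshold has the same order as the detection boundary for a spiked covariance matrix (Baik et al. 2005, Onatski et al. 2013), and the exponent of $m^*$ jumps there.

Our criterion is the deficiency of Le Cam (1964). The closest published results we know of keep the dimension fixed. Bibinger et al. (2014) prove by an equivalence of experiments that asynchronicity is asymptotically irrelevant under microstructure noise; see also Holtz (2018). Ogihara (2015) proves local asymptotic mixed normality without noise. These results do not produce a noise-free synchronous panel of growing dimension. Sample amplification (Axelrod et al. 2022) uses the same criterion, but starts from samples that already have the target law.

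Our constructions build on several known ideas:

- signed and rejection kernels (Brennan et al. 2018, Lou et al. 2024);
- sine transforms of noisy prices (Gloter and Jacod 2001, Bibinger et al. 2014);
- the comparison of Gaussian regressions (Hansen and Torgersen 1974);
- Gaussian sampling through matrix functions, studied with resolvent queries by Liu (2026).

Our impossibility proofs use low-degree expansions of likelihood ratios (Kunisky et al. 2019). Their key step extrapolates the model to a "covariance matrix" with a negative eigenvalue. The high-frequency part of asynchronous data still has a probability law there, but synchronous data do not.

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 concludes. The paper is theoretical, and all proofs are in the Appendix.

## 2. Methodology and Model Specification

### 2.1. Asynchronicity and Valid Synchronization

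The log-prices are
$$X_t=\Sigma^{1/2}W_t,\qquad 0\le t\le1,$$
where $W$ is a standard $N$-dimensional Brownian motion. Each asset is observed at times $0$ and $1$ and at its own trading times. On a common grid of mesh $1/m$, the scaled returns $\sqrt m\,(X_{j/m}-X_{(j-1)/m})$ would have law $N(0,\Sigma)^{\otimes m}$.

A *synchronizer* is a possibly randomized rule that maps the trading times and observed prices to an $N\times m$ matrix $Y$. It may not use $\Sigma$. For a class $\mathcal C$ of covariance matrices, define
$$\delta(m,\mathcal C)=\inf_{\text{synchronizers}}\ \sup_{\Sigma\in\mathcal C}\mathrm{TV}\big(\mathcal L_\Sigma(Y),N(0,\Sigma)^{\otimes m}\big),\qquad m^*(\mathcal C)=\max\{m:\delta(m,\mathcal C)\le1/4\}.$$
The law $\mathcal L_\Sigma(Y)$ averages over prices, trading times and randomization. Discarding columns shows that $\delta$ is nondecreasing in $m$. Also $m^*\ge1$, because $X_1$ is observed.

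If the distance is small, every synchronous-data procedure applied to $Y$ nearly keeps its size, power and coverage. If it is close to one, some test of the true covariance has nominal size close to zero and rejects with probability close to one. We do not require $Y$ to track the realized path. The lower bounds therefore cover all subsampling and imputation methods, while the positive results concern inference on $\Sigma$.

### 2.2. Computational Issues

We use two subroutines, constructed in the proofs of Theorems 1 and 2. The first converts asynchronous prices into independent $N(0,\Sigma+\epsilon I)$ vectors with $\epsilon$ known. The second subtracts a known multiple of $I$ from the unknown covariance of a Gaussian sample. It needs more observations than coordinates, so when $N$ is large we use the factors to reduce the problem to one coordinate at a time.

**Algorithm 1** ($r$ factors, large $N$). Set $\epsilon=1/20$ and $K=\lceil C_1m\log^2n\rceil$, with $C_1$ a large constant.

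1. Use Theorem 1 to obtain four $N\times K$ batches $\mathbf x^{(0)},\dots,\mathbf x^{(3)}$ with noise level $\epsilon$.
2. Split the assets into $I_1,I_2$ by coin flips. Let $U_j$ contain the top $r$ left singular vectors of the rows $I_j$ of $\mathbf x^{(0)}$, padded with zeros.
3. For $j=1,2$ and $i\notin I_j$, regress row $i$ of $\mathbf x^{(j)}$ on $U_j'\mathbf x^{(j)}$. Write the residual in orthonormal coordinates and apply an independent uniform rotation of $\mathbb R^{K-r}$. Call the result the *reservoir* of asset $i$. Let $\widehat D$ be diagonal, with the mean squares of the first halves of the reservoirs as entries.
4. Put $\mathbf w=U_1'\mathbf x^{(3)}$, $\widehat M=\mathbf w\mathbf w'/K$, and
$$\widehat J=I-\widehat M^{-1/2}U_1'\widehat DU_1\widehat M^{-1/2},\qquad \widehat B=(\mathbf x^{(3)}\mathbf w'/K-\widehat DU_1)\widehat M^{-1/2}\widehat J^{-1/2}.$$
5. Draw a standard Gaussian $r\times m$ matrix $G$ and put $Q=G'\widehat J^{-1}G/K$. Let row $i$ of $Z^{(1)}$ be $m$ unused entries of reservoir $i$, multiplied by $(I/4-Q)^{1/2}$.
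6. Apply Theorem 2 in dimension one to the rest of reservoir $i$, removing variance $4\epsilon/3$. Multiply the result by $\sqrt{3/4}$ to obtain row $i$ of $Z^{(2)}$.
7. Return $Y=\widehat BG+Z^{(1)}+Z^{(2)}$. If an inverse or a square root is undefined, return zero.

### 2.3. Technical Assumptions

The numbers $a>0$, $r\ge1$, $\alpha\in(0,1]$ and $\kappa\ge100r^2$ are fixed and known. Limits are taken as $n\to\infty$.

**Assumption 1.** The trading times are $N$ independent Poisson processes of rate $n$, independent of $X$, and $N\le n^a$.

**Assumption 2** (class $\mathcal S$). We have $\Sigma\succeq I$ and $\max_i\Sigma_{ii}\le\kappa$.

**Assumption 3** (class $\mathcal F_\alpha\subset\mathcal S$). In addition, $\Sigma=BB'+D$, where $D=\operatorname{diag}(\sigma_i^2)\succeq I$ and $B$ is $N\times r$ with rows $b_i'$. With $\theta=N^\alpha$,
$$\kappa^{-1}\theta I\preceq B'B\preceq\kappa\theta I,\qquad \sum_i\|b_i\|^4\le\kappa\theta^2/N.$$

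Both $B$ and $D$ are unknown. The strength $N^\alpha$ is that of Kong et al. (2025). The last inequality says that the loadings are spread over the cross-section.

## 3. Main Theoretical Results

The first result exchanges asynchronicity for additive noise of known variance.

**Theorem 1.** *Under Assumption 1 and for large $n$, there is an algorithm that outputs vectors $x_1,\dots,x_{J-1}$, with $J\asymp n/\log n$, having the following property. For every $\Sigma\in\mathcal S$, their law is within total variation $1/n$ of that of independent vectors*
$$x_k\sim N(0,\Sigma+\epsilon_kI),\qquad \epsilon_k=C_0k^2n^{-2}\log^4n,$$
*where $C_0$ depends only on $a$ and $\kappa$.*

Any $\epsilon_k$ can be increased by adding noise. The next result goes in the opposite direction.

**Theorem 2.** *Let $p,m,d\ge1$ and $0\le\epsilon\le1/10$. There is an algorithm that, for every unknown $p\times p$ matrix $S\succeq I$, turns $Cd^2(p+m+d)$ independent $N(0,S)$ vectors into a matrix whose law is within $C\sqrt{mp}\,(2/3)^d$ of $N(0,S-\epsilon I)^{\otimes m}$. Here $C$ is absolute.*

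The following two theorems locate the threshold in factor strength.

**Theorem 3.** *Under Assumption 1, there is $c>0$ such that $\delta(m,\mathcal F_\alpha)\to0$ in each of the following cases:*

*(i) $nN^{2\alpha-1}\ge\log^6n$ and $m\le cn/\log^7n$;*

*(ii) $m\le n^{4/5}/\log^2n$.*

**Theorem 4.** *Under Assumption 1, suppose that $nN^{2\alpha-1}\le n^{-\gamma}$ for a fixed $\gamma>0$. If $m\ge n^{4/5}\log n$, then $\delta(m,\mathcal F_\alpha)\to1$. This remains true if $D=I$ is known.*

**Remark 1** (Why a weak factor is costly). Let $\Sigma=I+tvv'$ for a random unit vector $v$. Validity forces $\|Y'v\|^2\approx m(1+t)$. When $v$ cannot be detected, the mean of $\|Y'v\|^2$ is almost a polynomial of bounded degree in $t$. The approximation then extends to $t=-1-\epsilon$, where it gives the negative value $-\epsilon m$.

For $\epsilon\asymp(m/n)^2$, however, the asynchronous data still have a positive definite covariance at this value of $t$, except at the lowest frequencies. Those frequencies account for only a small part of $-\epsilon m$. The rest must be approximation error, which is about $\sqrt m$. This gives $m\lesssim n^{4/5}$ up to logarithms.

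The same tools show what happens without factors.

**Theorem 5.** *Under Assumption 1, there is $c>0$ such that the following hold.*

*(i) If $N+m\le cn/\log^4n$, then $\delta(m,\mathcal S)\to0$.*

*(ii) If $m\le(n^4/N)^{1/5}/\log^2n$, then $\delta(m,\mathcal S)\to0$.*

*(iii) If $N\ge n^{1+\gamma}$ for a fixed $\gamma>0$ and $m\ge\max\{1,(n^4/N)^{1/5}\}\log n$, then $\delta(m,\mathcal S)\to1$.*

**Corollary 1.** *Under Assumption 1 with $N=\lfloor n^a\rfloor$,*
$$\frac{\log m^*(\mathcal F_\alpha)}{\log n}\to\begin{cases}1,&a(1-2\alpha)<1,\\ 4/5,&a(1-2\alpha)>1,\end{cases}\qquad \frac{\log m^*(\mathcal S)}{\log n}\to\begin{cases}1,&a<1,\\ (4-a)_+/5,&a>1.\end{cases}$$

**Remark 2** (Scope of the lower bounds). Theorems 4 and 5(iii) rule out one data set that is valid for all procedures. They do not rule out estimators tailored to a single parameter, such as that of Hayashi and Yoshida (2005).

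## 4. Conclusion

In the Brownian model with independent Poisson trading, detectable factors allow the whole panel to be synchronized at nearly the trading frequency, even when assets far outnumber the trades of each asset. Polynomially below the detection threshold, every method loses a factor $n^{1/5}$, up to logarithms. We have not determined the logarithmic factors or the behavior at the threshold itself. The positive results also leave open stochastic volatility, microstructure noise, and dependent trading times.

# Appendix: Technical Proofs

Constants $c,C$ may change from line to line. A quantity is *negligible* if it is smaller than every power of $1/n$. We use four standard facts.

**(F1)** $\mathrm{TV}(N(0,S_1),N(0,S_2))\le\frac32\|S_1^{-1/2}S_2S_1^{-1/2}-I\|_F$ (Devroye et al. 2018).

**(F2)** For $p\le q$, the singular values of a standard Gaussian $p\times q$ matrix lie within $\sqrt p+s$ of $\sqrt q$ with probability at least $1-2e^{-s^2/2}$ (Wainwright 2019, Chapter 6).

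**(F3)** Let $Z_i$ be independent centered symmetric $p\times p$ matrices with $\|Z_i\|\le R$ and $\|\sum EZ_i^2\|\le w$. Then $P(\lambda_{\max}(\sum Z_i)\ge s)\le p\exp\{-s^2/(2w+2Rs/3)\}$ (Tropp 2012).

**(F4)** Let a density on a convex set be proportional to $e^{-V}$, with $\nabla^2V\succeq I/2$. Then every $L$-Lipschitz $g$ satisfies $P(|g-Eg|>s)\le2e^{-s^2/(8L^2)}$ (Ledoux 2001).

## EC.1. Proofs of the Positive Results

### Proof of Theorem 1

**Step 1: A Gaussian observation of a mean.** Let $\zeta_1,\dots,\zeta_L\in[-1,1]$ be i.i.d. with unknown mean $\mu$, and let $s\ge2$. With $\mathrm{He}_j$ the Hermite polynomials and $\varphi$ the standard normal density, put
$$\Lambda(z)=\sum_{j=0}^L\zeta_1\cdots\zeta_j\frac{\mathrm{He}_j(z)}{s^jj!}.$$
The generating function $\sum_j u^j\mathrm{He}_j(z)/j!=e^{uz-u^2/2}$ gives
$$|\Lambda(z)-1|\le e^{|z|/s+1/(2s^2)}-1<1\qquad\text{for }|z|\le s/2.$$
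Orthogonality gives $\int\Lambda\varphi=1$ and $\int\Lambda^2\varphi\le e^{1/4}$.

Draw $z$ from the density proportional to $\Lambda\varphi\,1_{\{|z|\le s/2\}}$. By Cauchy–Schwarz, this density is within $Ce^{-s^2/16}$ of $\Lambda\varphi$ in $L^1$. Moreover, $E\Lambda$ is within $2^{-L}$ of $e^{\mu z/s-\mu^2/(2s^2)}$ in $L^2(\varphi)$. Hence the law of $sz$ is within $Ce^{-s^2/16}+2^{-L}$ of $N(\mu,s^2)$.

**Step 2: Cell averages.** Take $L$ and $s^2$ to be large multiples of $\log n$. Divide $[0,1]$ into $J=\lfloor n/(CL)\rfloor$ equal cells and put $\varrho=C\sqrt{\log n/J}$. With probability at least $1-1/(2n)$, every asset trades at least $L+1$ times in every cell, and its price oscillates by at most $\varrho$ on every cell.

Condition on such a path and such counts. In random order, the trading times in a cell are i.i.d. uniform, independently across cells and assets. Let $y$ be the price at the first of them. Apply Step 1 to the next $L$ values of $(X_i(\tau)-y)/\varrho$, and return $y+\varrho sz$. Whatever $y$ is, the result is close in law to $N(\bar X_{ij},\varrho^2s^2)$, where $\bar X_{ij}$ is the time average of $X_i$ over cell $j$. Summing the errors, we obtain, within total variation $1/n$, all cell averages plus independent $N(0,\varrho^2s^2)$ noise.

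**Step 3: Sine transform.** For $1\le k<J$, let $g_k$ interpolate $\sin(\pi kt)$ linearly between the points $j/J$, and let $\Delta_jg_k$ be its increment over cell $j$. Integration by parts gives $\int g_k\,dX_i=-\sum_j(\Delta_jg_k)\bar X_{ij}$. Sine vectors diagonalize symmetric tridiagonal Toeplitz matrices, so
$$\int g_kg_l=1_{\{k=l\}}\frac{2+\cos(\pi k/J)}6,\qquad \sum_j\Delta_jg_k\,\Delta_jg_l=1_{\{k=l\}}J\{1-\cos(\pi k/J)\}.$$
Form the same sums from the noisy averages and divide by $\|g_k\|_2$. The resulting vectors are independent and Gaussian. Their covariances are $\Sigma$ plus a known multiple of $I$, the multiple being at most $3\pi^2\varrho^2s^2k^2/J\le\epsilon_k$. Add noise to reach $\epsilon_k$. ∎

### Proof of Theorem 2

**Step 1: Multiplication by an unknown matrix.** Let $R=(I+S)^{-1}$, $T=4R/3$ and $\beta=1/(50d)$, so that $\|T\|\le2/3$. Take $K'\ge p+m$ fresh observations and add a standard Gaussian $p\times K'$ matrix $Z$, obtaining $W$. Gaussian regression gives $Z=RW+\Xi$, where $\Xi$ is independent of $W$ and has i.i.d. $N(0,I-R)$ columns.

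Given a $p\times m$ matrix $Y$, put $\tilde Y=4Y/(3\sqrt\beta)$. If $WW'\succeq\tilde Y\tilde Y'$, define
$$O=W'(WW')^{-1}\tilde Y+O_0\{I-\tilde Y'(WW')^{-1}\tilde Y\}^{1/2},$$
where $O_0$ has $m$ orthonormal columns in $\ker W$. Then $O'O=I$ and $WO=\tilde Y$. Thus we can compute
$$\mathcal O(Y):=\sqrt\beta\,ZO=TY+\sqrt\beta\,\Xi O.$$
The matrix $\Xi O$ has i.i.d. $N(0,I-R)$ columns and is independent of $(W,Y)$.

**Step 2: Choice of a polynomial.** For complex $|z|\le1$, put
$$\nu(z)=\beta\Big(1-\frac{3z}4\Big)\sum_{j<d}z^{2j},\qquad q(z)=\Big[1-\frac{3z}{4-3z}\{\epsilon+\nu(z)\}\Big]^{1/2}.$$
The expression in brackets is within $3(0.1+0.035)<1/2$ of one. So $q$ is analytic, and its Taylor coefficients are real with $|q_j|\le2$. Since $3T(4I-3T)^{-1}=S^{-1}$,
$$q(T)^2S+\nu(T)=S-\epsilon I.$$

Let $\mathbf x$ consist of $m$ observations. Set $Y_d=q_d\mathbf x$ and $Y_j=\mathcal O(Y_{j+1})+q_j\mathbf x$ for $j=d-1,\dots,0$, using fresh observations in each call. Consider the ideal recursion in which every call succeeds. There, $Y_0$ has i.i.d. Gaussian columns with covariance
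$$\Big(\sum_{j\le d}q_jT^j\Big)^2S+\nu(T).$$
By (F1), its law is within $C\sqrt{mp}\,(2/3)^d$ of the target.

**Step 3: Failure probability.** In the ideal recursion, the columns of every $Y_j$ have covariance at most $36(I+S)$. The columns of $W$ have covariance $I+S$. Whiten both by $(I+S)^{-1/2}$ and apply (F2). With $K'=Cd(p+m+d)$, a call fails with probability at most $Ce^{-d}$. Coupling the actual and ideal recursions costs $Cde^{-d}\le C(2/3)^d$. ∎

### Proof of Theorem 5(i)–(ii)

For (i), Theorem 1 gives $cn/\log^2n$ vectors with noise level $1/10$. Apply Theorem 2 with $d=\lceil C\log n\rceil$.

For (ii), return the first $m$ vectors of Theorem 1. By (F1), the error is at most $1/n+C\epsilon_m\sqrt{mN}\le C/\log n$. ∎

### Proof of Theorem 3

We need one observation. Let $y_i\sim N(\mu_i,s_i^2I_p)$ be independent with $s_i\ge1$, and rotate each by its own uniform rotation $O_i$. The $\chi^2$-divergence of the result from the centered product law satisfies
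$$1+\chi^2=\prod_iEe^{\langle\mu_i,O_i\mu_i\rangle/s_i^2}\le\exp\Big(\sum_i\frac{\|\mu_i\|^4}{2p}\Big).\tag{EC.1}$$

**Proof of (i).** By monotonicity, take $m=\lfloor cn/\log^7n\rfloor$. If $N\le K\log n$, Theorem 5(i) applies when $c$ is small. Otherwise run Algorithm 1. In that case
$$K/N\to0,\qquad K\theta^2/N\to\infty,\qquad\theta\to\infty.$$
By Theorem 1, we may assume that each batch is exactly $\mathbf x=B\mathbf f+\mathbf u$. Here $\mathbf f$ is standard Gaussian, and $\mathbf u$ is independent of it with i.i.d. $N(0,D_\epsilon)$ columns, where $D_\epsilon=D+\epsilon I$. All bounds below are uniform over $\mathcal F_\alpha$ and hold with probability tending to one.

**Step 1: The portfolios load on the factors.** Let $B_j$ consist of the rows $I_j$ of $B$. Since
$$E\|B_j'B_j-B'B/2\|_F^2=\tfrac14\sum_i\|b_i\|^4=o(\theta^2),$$
we have $B_j'B_j\succeq c\theta I$.

Restrict batch $0$ to the rows $I_j$. Bernstein's inequality on a net of the unit sphere of $\mathbb R^K$ shows that $\mathbf u'\mathbf u$ is within $C\sqrt{NK}$ of a multiple of $I$. Also $\|B_j'\mathbf u\|\le C\sqrt{K\theta}$. Therefore $\mathbf x'\mathbf x$ equals $\mathbf f'B_j'B_j\mathbf f$, plus a multiple of $I$, plus an error of norm at most $C(\sqrt{NK}+K\sqrt\theta)=o(K\theta)$.

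The first term has $r$ eigenvalues of at least $cK\theta$. So the top $r$ right singular vectors $V$ satisfy $\sigma_{\min}(\mathbf fV)\ge c\sqrt K$, and hence $\sigma_{\min}(B_j'\mathbf xV)\ge c\theta\sqrt K$. Since $\|\mathbf x\|^2\le C(K\theta+N)$, the matrix $H_j=U_j'B$ satisfies
$$\sigma_{\min}(H_j)^2\ge\varsigma:=\frac{c\theta^2}{\theta+N/K}\to\infty.$$
From now on, condition on the split and on batch $0$.

**Step 2: The reservoirs are pure noise.** In batch $j\in\{1,2\}$, let the columns of $\mathbf o$ be an orthonormal basis of the residual space. Then $U_j'\mathbf x\mathbf o=0$, so $\mathbf f\mathbf o=-H_j^{-1}U_j'\mathbf u\mathbf o$ has squared norm at most $CK/\varsigma$.

Given $\mathbf f$ and $U_j'\mathbf x$, the residuals of the assets $i\notin I_j$ are independent, with laws $N(b_i'\mathbf f\mathbf o,(\sigma_i^2+\epsilon)I)$. The exponent in (EC.1) is at most
$$\frac{CK\theta^2}{N\varsigma^2}\le C\Big(\frac KN+\frac N{K\theta^2}\Big)\to0.$$
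We may thus treat all reservoir entries as independent $N(0,\sigma_i^2+\epsilon)$ variables, independent of batches $0$ and $3$. In particular, $\|(\widehat D-D_\epsilon)U_1\|_F=O_P(K^{-1/2})$.

Apply Theorem 2 with $d=\lceil C\log n\rceil$ and sum its errors over the assets. We may then treat the entries of $Z^{(2)}$ as independent normals with variances $\frac34(\sigma_i^2+\epsilon)-\epsilon\ge\frac12$, independent of the other terms of $Y$.

**Step 3: The error in $\widehat B$.** Work in batch $3$. Write $U=U_1$, $H=H_1$, $\boldsymbol\eta=U'\mathbf u$, $\Lambda=U'D_\epsilon U$ and $V_0=D_\epsilon U\Lambda^{-1}$. Let $\boldsymbol\eta^\circ$ be an independent copy of $\boldsymbol\eta$. Then
$$\mathbf u^\circ=\mathbf u-V_0\boldsymbol\eta+V_0\boldsymbol\eta^\circ$$
has the law of $\mathbf u$ and is independent of $(\mathbf f,\boldsymbol\eta)$.

The columns of $\mathbf w=H\mathbf f+\boldsymbol\eta$ are i.i.d. Gaussian in fixed dimension, so
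$$\widehat M^{-1/2}(HH'+\Lambda)\widehat M^{-1/2}=I+O_P(K^{-1/2}).$$
Hence $\|H'\widehat M^{-1/2}\|=O_P(1)$, $\|\widehat M^{-1/2}\|=o_P(1)$ and $\widehat J=I+o_P(1)$.

Put $\mathbf q=\mathbf w'\widehat M^{-1/2}/K$, so that $\mathbf q'\mathbf q=I/K$. Up to errors $O_P(K^{-1/2})$,
$$\boldsymbol\eta\mathbf q=\Lambda\widehat M^{-1/2},\qquad\boldsymbol\eta^\circ\mathbf q=0,\qquad\mathbf f\mathbf q=H'\widehat M^{-1/2},\qquad(\mathbf f\mathbf q)'\mathbf f\mathbf q=\widehat J.$$
Let $\Gamma=\mathbf f\mathbf q\widehat J^{-1/2}$. Substituting into $\widehat B=(\mathbf x\mathbf q-\widehat DU\widehat M^{-1/2})\widehat J^{-1/2}$ gives
$$\widehat B=B\Gamma+\mathbf u^\circ\mathbf q\widehat J^{-1/2}+\mathcal E,\qquad\|\mathcal E\|_F+\|\Gamma\Gamma'-I\|_F=O_P(K^{-1/2}).$$

**Step 4: The law of the output.** We have $\|\mathcal EG\|_F=O_P(\sqrt{m/K})=o_P(1)$. Since $Z^{(2)}$ is independent Gaussian noise with variances at least $1/2$, deleting $\mathcal EG$ changes the law of $Y$ by $o(1)$. Also $\|Q\|=o_P(1)$.

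Given $(\mathbf f,\boldsymbol\eta,\widehat D,G)$, the rows of $\mathbf u^\circ\mathbf q\widehat J^{-1/2}G+Z^{(1)}+Z^{(2)}$ are independent centered Gaussian vectors with covariances
$$(\sigma_i^2+\epsilon)Q+(\sigma_i^2+\epsilon)(I/4-Q)+\{\tfrac34(\sigma_i^2+\epsilon)-\epsilon\}I=\sigma_i^2I.$$
So the output is $B\Gamma G$ plus independent $N(0,D)^{\otimes m}$ noise. By (F1) and $m/K\to0$, the law of $\Gamma G$ is within $o(1)$ of the standard Gaussian law. This proves (i).

**Proof of (ii).** By (i), we may assume $n\theta^2/N<\log^6n$. Take $m=\lfloor n^{4/5}/\log^2n\rfloor$ and $K=\lceil C_1m\log^2n\rceil$, so that $K\theta^2/N\to0$. From Theorem 1, take $m$ columns $\mathbf x$ with noise level $\epsilon_m$, and $K$ further columns with noise level $1/20$.

Rotate each row of the second batch independently. Given its factors, the exponent in (EC.1) is $O_P(K\theta^2/N)$, so these rows are reservoirs of pure noise. Theorem 2, applied to each row with $\epsilon=1/10$, gives $Z\sim N(0,D-I/20)^{\otimes m}$ up to an error $o(1)$.

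Put $\beta=20\epsilon_m/(1+20\epsilon_m)$ and return $\sqrt{1-\beta}\,\mathbf x+\sqrt\beta\,Z$. Its columns have covariance $\Sigma-\beta BB'$. By (F1), the remaining error is at most $C\beta\sqrt{mr}\le C/\log n$. ∎

## EC.2. Proofs of the Lower Bounds

### A common framework

Let $\theta\ge1$, $n\theta^2/N\le3n^{-\gamma}$ and $1\le k\le m\le n/2$. Consider any synchronizer whose output satisfies $\|Y\|\le5\sqrt N$.

**The data.** Add the times $j/k$ to every asset's observations; the synchronizer may ignore them. Let $\mathcal H_i\subset L^2[0,1]$ be the space of step functions on the observation intervals of asset $i$, with orthogonal projection $P_i$. Call the design *regular* if $\max_i\dim\mathcal H_i\le4n$. Irregular designs have negligible probability.

The normalized returns of asset $i$ are the coordinates of a vector $x_i\in\mathcal H_i$. Given the design, $x=(x_i)$ is Gaussian with covariance $C(\Sigma)=(\Sigma_{ij}P_iP_j)_{ij}$. Thus $C(I)=I$ and $C(vv')=T_vT_v^*$, where $T_vf=(v_iP_if)_i$.

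**The prior.** Let $\Sigma=\Sigma_0+tvv'$, independently of the design. A random *background* determines $\Sigma_0\succeq I$ and a subspace of dimension at least $N/2$ on which $\Sigma_0$ is the identity. Given the background, $v$ is uniform on the unit sphere of this subspace. We require that $v$ be marginally uniform on the unit sphere of $\mathbb R^N$. Write $\mathbb P_t,\mathbb E_t$ for the resulting law and expectation, and put
$$C_0=C(\Sigma_0)\succeq I,\qquad\xi=C_0^{-1/2}x,\qquad M_v=C_0^{-1/2}T_vT_v^*C_0^{-1/2},\qquad U=\|Y'v\|^2.$$

Let $\mathcal H_0$ be the space of step functions on the grid $j/k$. Since $\mathcal H_0\subset\mathcal H_i$, the operators $C_0$ and $M_v$ split into a block on the copies of $\mathcal H_0$ and a complementary block. Write $M_v=M_v^\circ+M_v^\perp$. Then $M_v^\circ=vv'\otimes I_k$. Finally, set
$$b=\lceil n/k\rceil,\qquad\epsilon=\frac1{20b^2}\ge\frac{k^2}{80n^2},\qquad t^*=-1-\epsilon.$$

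**Lemma EC.1.** *Outside an event of negligible probability, $\|M_v^\perp\|\le1-2\epsilon$.*

*Proof.* Cut each of the $k$ grid intervals into $b$ equal cells. Let $I$ range over the unions of two adjacent cells in the same grid interval. An asset has no trade in $I$ with probability at least $e^{-2}$. By binomial and $\chi^2$ tail bounds, with probability at least $1-Cne^{-cN}$,
$$\sum_iv_i^2\,1\{i\text{ has no trade in }I\}\ge1/10\qquad\text{for every }I.$$

Put $\omega_I(f)=\min_c\int_I(f-c)^2$. Almost every point lies in at most two of the sets $I$, and $P_if$ is constant on $I$ when asset $i$ has no trade there. Hence
$$\sum_iv_i^2\|f-P_if\|^2\ge\frac1{20}\sum_I\omega_I(f).$$

The quantity $\omega_I(f)$ is the sum of the two within-cell squared deviations, plus the squared difference of the cell means divided by $2kb$. The path with $b$ vertices has spectral gap at least $4/b^2$. So $\sum_I\omega_I(f)\ge2\|f\|^2/b^2$ for $f\perp\mathcal H_0$. For such $f$ we obtain $\|T_vf\|^2\le(1-2\epsilon)\|f\|^2$. The claim follows from $C_0\succeq I$. ∎

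**The expansion.** For symmetric $A$, let $H_j(A)$ be the projection of $\langle\xi,A\xi\rangle^j/(2^jj!)$ onto the Hermite polynomials of degree $2j$ in $\xi$. It is homogeneous of degree $j$ in $A$. For a block diagonal matrix, $H_j(A_1\oplus A_2)=\sum_lH_l(A_1)H_{j-l}(A_2)$. Put $L_d(A)=\sum_{j\le d}H_j(A)$.

When $I+A\succ0$, let $L(A)$ be the density of $N(0,I+A)$ relative to $N(0,I)$. If $\|A\|,\|\tilde A\|<1$, then $L(A)=\sum_jH_j(A)$ in $L^2$, and a Gaussian integral gives
$$E[L(A)L(\tilde A)]=\det(I-A\tilde A)^{-1/2}.\tag{EC.2}$$
If $A$ and $\tilde A$ are semidefinite of the same sign, the eigenvalues of $A\tilde A$ are nonnegative. Comparing homogeneous terms in (EC.2) then gives, with no restriction on the norms,
$$0\le E[H_j(A)H_j(\tilde A)]\le(\operatorname{tr}A\tilde A)^j.\tag{EC.3}$$

A *weight* is a function $\psi\in[0,1]$ of the design, the background, $x$ and $Y$ that vanishes on irregular designs. Fix an integer $d$ with $\gamma(d+1)/2\ge a+5$, and define
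$$\Phi(t)=\mathbb E_0\big[\psi\{U-m(1+t)\}L_d(tM_v)\big].$$
This is a polynomial of degree at most $d+1$.

**Lemma EC.2.** *Uniformly over weights and synchronizers, the following hold.*

*(a) For $0\le t\le3\theta$, we have $\mathbb E_t\psi=\mathbb E_0\psi+o(1)$ and $\mathbb E_t[\psi\{U-m(1+t)\}]=\Phi(t)+O(n^{-3})$.*

*(b) $\Phi(t^*)\ge\epsilon m\{\mathbb E_0\psi-C\sqrt{k/m}-o(1)\}$.*

*Proof.* **Step 1: Moment bounds.** Condition on the background and on a regular design. Let $\tilde v$ be an independent copy of $v$, and put $\rho=v'\tilde v$ and $\omega=\operatorname{tr}M_vM_{\tilde v}$. For every unit vector $u$ and integer $p\ge1$, we have $\|(u'v)^2\|_p\le2p/N$.

For fixed $\tilde v$, the quantity $\omega=\|T_v^*C_0^{-1}T_{\tilde v}\|_F^2$ is a nonnegative quadratic form in $v$. Since $\sum_iT_{e_i}T_{e_i}^*=I$, its trace is $\|C_0^{-1}T_{\tilde v}\|_F^2\le4n$. Minkowski's inequality therefore gives
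$$\|\rho^2\|_p\le2p/N,\qquad\|\omega\|_p\le8pn/N,\qquad Ee^{cN\omega/n}\le2.\tag{EC.4}$$

Under $\mathbb P_0$, the vector $\xi$ is standard normal and $v$ is independent of $(\xi,Y)$. For a family of functions $g_v(\xi)$, call $\mathcal K(v,\tilde v)=E_\xi[g_vg_{\tilde v}]$ its *kernel*. We have $U=\operatorname{tr}(YY'vv')$, $\|YY'\|_F\le25N\sqrt m$ and $E_\xi\|E_v[vv'g_v]\|_F^2=E[\rho^2\mathcal K]$. Hence
$$|\mathbb E_0[\psi Ug_v]|\le25N\sqrt m\,(E\rho^2\mathcal K)^{1/2},\qquad|\mathbb E_0[\psi g_v]|\le(E\mathcal K)^{1/2}.\tag{EC.5}$$

**Step 2: Proof of (a).** Let $f$ be standard Gaussian on $\sum_i\mathcal H_i$, and put $\mu=\sqrt t\,C_0^{-1/2}T_vf$. Then
$$L(tM_v)=E_fe^{\langle\mu,\xi\rangle-\|\mu\|^2/2}.$$
The Hermite components $\ell_j(\mu)$ of the exponential satisfy $E_\xi[\ell_j(\mu)\ell_j(\tilde\mu)]=\langle\mu,\tilde\mu\rangle^j/j!$. Moreover, $L_d(tM_v)=E_f\sum_{j\le2d+1}\ell_j(\mu)$.

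Let $\mathcal T=\{f:\max_i\|P_if\|^2\le16n\}$. Its complement has probability at most $Ne^{-cn}$. It contributes a negligible amount in $L^1$ to both $L$ and $L_d$, because the exponential has mean one and $\|\ell_j(\mu)\|_2\le\|\mu\|^j$.

Fix $\tilde v$ and $\tilde f\in\mathcal T$, and put $h=C_0^{-1}T_{\tilde v}\tilde f$. Then $\sum_i\|h_i\|^2\le16n$ and $\langle\mu,\tilde\mu\rangle=t\sum_iv_i\langle f,h_i\rangle$. Integrating first over $v$ and then over $f$ gives
$$\|\langle\mu,\tilde\mu\rangle\|_j\le Cjt\sqrt{n/N}.$$
So the kernel of $E_f[1_{\mathcal T}\sum_{j\ge2d+2}\ell_j(\mu)]$ satisfies
$$E|\mathcal K|\le\sum_{j\ge2d+2}\big(Ct\sqrt{n/N}\big)^j\le Cn^{-\gamma(d+1)}.$$
The second claim in (a) now follows from (EC.5) and the choice of $d$. The same calculation with $d=0$ proves the first.

**Step 3: Moving the low frequencies.** We have
$$\Phi(t^*)=\epsilon m\,\mathbb E_0[\psi L_d(t^*M_v)]+\mathbb E_0[\psi UL_d(t^*M_v)].$$
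By (EC.3)–(EC.5), the first expectation is $\mathbb E_0\psi+O(\sqrt{n/N})$. For the second, define
$$A_v=-(1-\epsilon)M_v^\circ-(1+\epsilon)M_v^\perp.$$
Then
$$L_d(t^*M_v)-L_d(A_v)=\sum_{l\ge1,\ l+j\le d}c_{lj}H_l(M_v^\circ)H_j(M_v^\perp),\qquad|c_{lj}|\le C\epsilon.$$
The kernel of each product lies between $0$ and $(k\rho^2)^l\omega^j$. By (EC.4) and Hölder's inequality, $E[\rho^2(k\rho^2)^l\omega^j]\le Ck/N^2$. By (EC.5), replacing $t^*M_v$ with $A_v$ therefore costs at most $C\epsilon\sqrt{mk}$.

**Step 4: Positivity.** It remains to show that $\mathbb E_0[\psi UL_d(A_v)]\ge-O(n^{-3})$, since $n^{-3}=o(\epsilon m)$. We may discard the exceptional event of Lemma EC.1, because $U\le25N$ and $\|L_d(A_v)\|_2\le Cn^{d/2}$.

Outside that event, $\|A_v\|\le1-\epsilon$. So $L(A_v)$ is a probability density, and $\psi UL(A_v)\ge0$. Let $\mathcal K$ be the kernel of $L(A_v)-L_d(A_v)$, set to zero on the exceptional event. We have $\operatorname{tr}A_vA_{\tilde v}\le4\omega$. If $\omega\le1/8$, then (EC.3) gives $\mathcal K\le2(4\omega)^{d+1}$.

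For $0\le z\le1-\epsilon$, convexity of $-\log(1-z)$ gives $(1-z)^{-1/2}\le\epsilon^{-z}$. Hence (EC.2) gives $\mathcal K\le\epsilon^{-4\omega}$ in all cases. Since $\log(1/\epsilon)=O(\log n)$ and $N/n\ge n^\gamma/3$, (EC.4) makes $E[\epsilon^{-4\omega}1_{\{\omega>1/8\}}]$ negligible. Thus $E\mathcal K\le Cn^{-\gamma(d+1)}$, and (EC.5) completes the proof. ∎

A bound in total variation does not control means by itself. For a single factor, the next lemma supplies the missing concentration.

**Lemma EC.3.** *Let $\Sigma_0=I$, with $v$ uniform on the whole sphere. For each $t\in[\theta,2\theta]$ there are a number $t'$ with $|t'/t-1|\le3/\sqrt N$, and a function $c_{t'}$ of the design, $x$ and $Y$, such that*
$$\mathbb P_{t'}\big(\big|\|Y'v\|-c_{t'}\big|>\sqrt\theta\log n\big)\ \text{ is negligible.}$$

*Proof.* Put $\nu=t/N$, and first use Gaussian loadings $\beta\sim N(0,\nu I)$. Then $x_i=\beta_iP_if+u_i$, with $f$ and the $u_i$ standard Gaussian. Fix a regular design, and write $s_i=\|P_if\|^2$ and $z_i=\langle x_i,f\rangle$.

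Integrating out $\beta$ shows that the posterior density of $f$ is proportional to
$$\exp\Big\{-\frac{\|f\|^2}2+\sum_i\phi(z_i,s_i)\Big\},\qquad\phi(z,s)=\frac{\nu z^2}{2(1+\nu s)}-\frac12\log(1+\nu s).$$
Also
$$\beta_i=\frac{\nu z_i}{1+\nu s_i}+\Big(\frac\nu{1+\nu s_i}\Big)^{1/2}e_i,\tag{EC.6}$$
where $e$ is standard Gaussian and independent of $(f,x,Y)$.

Given $f$, the $x_i$ are independent Gaussian vectors with covariances at most $(1+\nu s_i)P_i$. So, up to negligible probability, $(f,e)$ lies in the set
$$\mathcal D=\Big\{\max_is_i\le Cn,\ \ \sum_iz_i^2\le CNn,\ \ \|e\|\le2\sqrt N\Big\},$$
which is convex for fixed $x$. Apply (F3), given $f$, to the centered versions of $x_ix_i'1\{\|x_i\|^2\le Cn\}$. Up to negligible probability,
$$\sum_ix_ix_i'\preceq\sum_iP_i+(Ctn+\sqrt{Nn}\log n)I\preceq2NI.\tag{EC.7}$$

Fix such an $x$, and differentiate on $\mathcal D$ in a unit direction $g$ for $f$. Then $\dot z_i=\langle x_i,g\rangle$, $|\dot s_i|\le C\sqrt n$ and $\ddot s_i=2\|P_ig\|^2$. Furthermore,
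$$\phi_{zz}\le\nu,\qquad\phi_s\le-\nu/2+\nu^2s/2,\qquad|\phi_{zs}|\le\nu^2|z|,\qquad\phi_{ss}\le\nu^3z^2+\nu^2.$$
By Cauchy–Schwarz and (EC.7), the second derivative of $\sum_i\phi(z_i,s_i)$ is at most
$$\nu\sum_i\{\langle x_i,g\rangle^2-\|P_ig\|^2\}+C\nu^2Nn\le t\sqrt{n/N}\log n+Ct^2n/N=o(1).$$
Thus (F4) applies to the posterior of $(f,e)$ restricted to $\mathcal D$.

Differentiating (EC.6) bounds the Lipschitz constant of $\beta$ on $\mathcal D$ by
$$C\big(\nu\sqrt N+\nu^2n\sqrt N+\nu^{3/2}\sqrt{nN}+\sqrt\nu\big)\le Ct/\sqrt N.$$
So $\|Y'\beta\|$ is $Ct$-Lipschitz. Up to negligible probability, it lies within $\frac12\theta\log n$ of its restricted posterior mean $\bar c$, which depends only on the design, $x$ and $Y$.

Given $\|\beta\|^2=t'$, the model is $\mathbb P_{t'}$ with $\beta=\sqrt{t'}\,v$. The event $|\,\|\beta\|^2/t-1|\le3/\sqrt N$ has probability at least $1/2$. Hence some $t'$ in this range has at most twice the average failure probability. Take $c_{t'}=\bar c/\sqrt{t'}$. ∎

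### Proof of Theorem 4

Take $m=\lceil n^{4/5}\log n\rceil$. Suppose that, along a subsequence, some synchronizer has error at most $1-\eta$ for a fixed $\eta>0$.

**Step 1: Reduction to one factor.** Let $D=I$. Give the first $\lfloor N/2\rfloor$ assets loadings $\sqrt t\,v$, where $v$ is a uniform unit vector and $t\in[\theta/2,3\theta]$. Put the other $r-1$ factors on disjoint groups of $\lfloor N/(2r)\rfloor$ remaining assets, each with equal loadings of squared norm $\theta$.

With probability tending to one, $\sum_iv_i^4\le8/N$, and then $\Sigma\in\mathcal F_\alpha$. The remaining assets are independent of the first half and can be simulated. We therefore keep only the first half and call its size $N$. The condition $n\theta^2/N\le3n^{-\gamma}$ holds.

With probability tending to one, a synchronous sample satisfies
$$\|Y\|\le5\sqrt N,\qquad\big|\|Y\|_F^2/N-m\big|\le1.$$
When the output violates these bounds, replace it by a fixed matrix that satisfies them. This adds $o(1)$ to the error. We are now in the common framework with $\Sigma_0=I$. Take $k=\lfloor c_0m\rfloor$, where $c_0$ is chosen below.

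**Step 2: One event for many strengths.** Take $M=\lceil4(d+1)/\eta\rceil$ equally spaced points of $[\theta,2\theta]$, and perturb each as in Lemma EC.3. For each resulting point $t$, let $G_t$ be the event that the design is regular and
$$|c_t-\sqrt{m(1+t)}|\le2\sqrt\theta\log n.$$

For synchronous data, $\|Y'v\|^2/(1+t)$ is $\chi^2_m$. The error bound and Lemma EC.3 therefore give $\mathbb P_t(G_t)\ge\eta-o(1)$. By Lemma EC.2(a), $\mathbb P_0(G_t)\ge\eta/2$ for large $n$.

Under $\mathbb P_0$, the expected number of these events that occur is at least $2(d+1)$. So some $d+1$ of them have an intersection of probability at least $c_1=2^{-M}/M$. Let $\psi$ be the indicator of this intersection. Note that $c_1$ does not depend on $c_0$.

**Step 3: Extrapolation.** At the $d+1$ selected points, Lemmas EC.2(a) and EC.3 give $|\Phi(t)|\le C\theta\sqrt m\log n$. Also
$$|\Phi(0)|=\big|\mathbb E_0[\psi(\|Y\|_F^2/N-m)]\big|\le1.$$
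The polynomial $\{\Phi(t)-\Phi(0)\}/t$ has degree at most $d$. It is bounded by $C\sqrt m\log n$ at $d+1$ points of $[\theta/2,3\theta]$ that are $c\theta$ apart. Since $|t^*|\le2$, Lagrange interpolation gives
$$|\Phi(t^*)|\le C\sqrt m\log n.$$
For small enough $c_0$, Lemma EC.2(b) gives $\Phi(t^*)\ge c_1\epsilon m/2\ge cm^3/n^2$. Hence $m^{5/2}\le Cn^2\log n$, contradicting the choice of $m$. ∎

### Proof of Theorem 5(iii)

Take the smallest admissible $m$, so that $m\to\infty$ and $m\le n/2$. Suppose again that the error is at most $1-\eta$ along a subsequence. Put $\theta=1$ and $k=\lfloor c_0m\rfloor$.

**Step 1: The prior and the statistic.** Let $v_1,\dots,v_{\lfloor N/2\rfloor}$ be a uniform orthonormal frame. Let the $t_l$ be i.i.d. uniform on $d+2$ equally spaced points of $[0,1/2]$. Then $\Sigma=I+\sum_lt_lv_lv_l'$ belongs to $\mathcal S$. As before, we may assume $\|Y\|\le5\sqrt N$.

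Lagrange interpolation gives a bounded function $h$ with $E[h(t_l)P(t_l)]=P(t^*)$ for every polynomial $P$ of degree at most $d+1$. Put
$$\zeta_l=h(t_l)\{\|Y'v_l\|^2-m(1+t_l)\},\qquad S=\sum_l\zeta_l,\qquad V=\sum_l\zeta_l^2,\qquad s=\sqrt{mN\log n}.$$
For synchronous data, the $\zeta_l$ are independent and centered, with variances $O(m)$. So for the synchronizer's output, the event $\{|S|\le s/2,\ V\le s^2/4\}$ has probability at least $\eta-o(1)$.

**Step 2: A lower bound.** Let $\phi(u)=\min\{1,(2-u)_+\}$ and $\Psi=\phi(|S|/s)\phi(V/s^2)$. Define $\Psi_l$ in the same way with $\zeta_l$ omitted. Set all of these to zero on irregular designs.

With the other pairs $(t_j,v_j)$ as background, $\Psi_l$ is a weight. On regular designs it equals one on the event of Step 1. For small enough $c_0$, Lemma EC.2 therefore gives
$$E[\zeta_l\Psi_l]=\Phi(t^*)+O(n^{-3})\ge\eta\epsilon m/2.$$

**Step 3: An upper bound.** Let $l^*$ maximize $|\zeta_l|$. If $\sum_{l\ne l^*}\zeta_l^2>2s^2$, then every $\Psi_l$ vanishes. Otherwise,
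$$\sum_{l\ne l^*}|\zeta_l||\Psi-\Psi_l|\le\sum_{l\ne l^*}\Big(\frac{\zeta_l^2}s+\frac{|\zeta_l|^3}{s^2}\Big)\le5s.$$
Since $|S\Psi|\le2s$, in both cases $\sum_l\zeta_l\Psi_l\le7s+\max_l|\zeta_l|$.

For $t\le1/2$, (EC.2) bounds the kernel of $L(tM_v)$ by $e^\omega$. Repeat the proof of (EC.5) with $p$-th tensor powers. On regular designs, (EC.4) gives
$$\mathbb E_tU^p\le(25N\sqrt m)^p(E\rho^{2p}e^\omega)^{1/2}\le\big(C\sqrt{pmN}\big)^p.$$
Taking $p=\lceil\log N\rceil$ shows that $\max_l|\zeta_l|$ has mean at most $Cs$ on regular designs.

Steps 2 and 3 together give $N\epsilon m\le C\sqrt{mN\log n}$. That is, $m^5\le Cn^4\log n/N$, contradicting the choice of $m$. ∎

### Proof of Corollary 1

In view of Theorems 3–5, it suffices to show that $m^*\le Cn$ in both classes. Choose two matrices in $\mathcal F_\alpha\subset\mathcal S$ with $b_1=0$ that differ only in $\sigma_1^2\in\{1,\,1+c/\sqrt n\}$. By (F1), the two laws of the asynchronous data are within $1/4$ of each other when $c$ is small. For $m\ge Cn$, the sample variance of asset $1$ shows that the two synchronous laws are at least $7/8$ apart. The triangle inequality gives $\delta\ge5/16>1/4$. ∎
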